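# Limits of Level-Cut Rounding for Directed Multicut: A Counterexample to the Agarwal–Alon–Charikar Conjecture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agarwal, Alon and Charikar obtained an $\tilde O(n^{11/23})$-approximation for directed multicut by combining minimum cuts with random level cuts. Their analysis bounds the number of rounds that have a long intersection with a given path. The bound is quadratic in the number of vertices of the path, and they conjectured a linear one. We disprove the conjecture. In a range of parameters that includes their threshold and intersection length, with paths of $n^{11/23}$ to $n^{12/23}$ vertices, the quadratic bound is tight up to a factor $n^\eta$ for every $\eta>0$.

We also construct instances with integrality gap $1+o(1)$ on which their algorithm pays $n^{2/5-\eta}$ times the optimum, for every length threshold up to $1/2$ and every min-cut threshold. Thus no tuning or reanalysis of this kind reaches the ratio $n^{1/3+o(1)}$ now known for the problem. All our instances have a unique optimal LP solution.

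**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** directed multicut, randomized rounding, level cuts, lower bounds

## 1. INTRODUCTION

The main approximation algorithms for directed multicut round a linear program one source-sink pair at a time. Cheriyan, Karloff and Rabani [5] obtained the ratio $O(\sqrt{n\log n})$, and Gupta [7] obtained $O(\sqrt n)$. Agarwal, Alon and Charikar [1] reached $\tilde O(n^{11/23})$ by taking the pairs in random order and making random level cuts whenever the minimum cut is expensive. Bodwin and Samborska [4] recently obtained $n^{1/3+o(1)}$ with an algorithm that recomputes a separate length function for each pair. On the negative side, Chuzhoy and Khanna [6] proved that the LP has integrality gap $\tilde\Omega(n^{1/7})$.

A basic measure of progress in this work is the number of vertex pairs joined by a path [1, 7, 11]. A random cut through a path of $\Delta$ vertices separates about $\Delta^2$ such pairs. A set of $N$ vertices can therefore take only about $W^2$ such cuts, where $W=N/\Delta$. This is the content of Lemma 5.9 of [1]. Conjecture 1 of that paper, proposed as a route to a better ratio, replaces $W^2$ by $W$.

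We show that the correct exponent is 2, under mild restrictions on $W$ (Theorem 3.1). The example is a run of the algorithm of [1] with its own thresholds and random order. The set being cut is a directed path that the analysis of [1] may select. The same construction limits every other analysis of the algorithm: for all min-cut thresholds, and all length thresholds up to $1/2$, its ratio is at least $n^{2/5-\eta}$ (Theorem 3.2). The best exponent obtainable from this algorithm thus lies between $0.4$ and $11/23\approx0.478$. The only earlier lower bound we know for it is the one inherited from [6], which compares its cost with the LP value. Ours compares it with the optimal multicut. Our results do not bound the integrality gap or the ratio of the algorithm of [4].

The construction draws on several earlier ideas. Unique paths from vectors in convex position appear in the shortcut lower bounds of Hesse [8] and Huang and Pettie [9]. Paths that are unique only in a suitable order appear in Bodwin, Hoppenworth and Trabelsi [3]. Chuzhoy and Khanna [6] make paths hard to cut by replacing their vertices with sets. Closest to our work is that of Bodwin and Hoppenworth [2], who pack more paths into a graph by letting nearby directions share long subpaths. We use a digit-by-digit version of their overlap pattern. The new ingredient is a hierarchy of Kautz–Singleton codes [10], one for each scale, which lets heavily overlapping paths survive each other's cuts.

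## 2. PRELIMINARIES

An instance consists of a digraph on $n$ vertices, edge costs $w_e>0$, and pairs $(s_i,t_i)$. A *multicut* is a set of edges meeting every $s_i$-$t_i$ path, for every $i$. Its minimum cost is $OPT$. The LP relaxation, with value $OPT_{LP}$, is

$$\min\sum_e w_ex_e\qquad\text{s.t.}\qquad \sum_{e\in p}x_e\ge1\ \text{ for all } s_i\text{-}t_i\text{ paths }p\text{ and all }i,\qquad x\ge0 .$$

We call $x_e$ the *length* of $e$. The dual LP is maximum multicommodity flow with capacities $w_e$.

### 2.1 Definitions

The algorithm deletes edges as it proceeds. Let $H_i$ be the union of the $s_i$-$t_i$ paths that remain when pair $i$ is processed. Its *volume* is $\mathrm{vol}(H_i)=\sum_{e\in H_i}w_ex_e$. The *level* of a vertex of $H_i$ is its LP distance from $s_i$. Our proofs hold whether this distance is measured in the input graph or in the current graph. The part of $H_i$ with levels in $(a,b]$ is denoted $\langle a,b\rangle_i$.

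A **min-cut** in $\langle a,b\rangle_i$ is a cheapest set of edges of $H_i$ separating the vertices of level at most $a$ from those of level above $b$. Ties may be broken arbitrarily.

A **random level cut** in $\langle a,b\rangle_i$ draws a radius $R$ uniformly from $(a,b)$. It consists of the edges of $H_i$ whose tail has level less than $R$ and whose head has level at least $R$. It never contains an edge of length zero.

### 2.2 Prescribing the LP Solution

We describe each instance together with its intended lengths. The next lemma forces the LP to return them.

**DEFINITION 2.1.** *A feasible solution is $L$-uniform if every length is $0$ or $1/L$, and every edge of positive length is the only edge entering its head. A* strand *is a path of edges of length $1/L$ that other edges enter only at its first vertex.*

**LEMMA 2.2 (Forcing Lemma).** *Let $L\ge2$, and let $x^*$ be a nonzero $L$-uniform solution of an instance with $\nu$ vertices. One can add at most $2\nu+L+1$ vertices, along with edges and pairs, so that:*

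1. *the LP has a unique optimum, and it extends $x^*$;*
2. *the old pairs gain no paths;*
3. *once the edges of length at least $1/2$ are deleted, no path of a new pair uses an old edge.*

*If $x^*$ was optimal, the new edges can have total cost at most 1.*

PROOF. Let $F$ be the set of edges of positive length, so $|F|\le\nu$, and let $\delta>0$. Add a directed cycle of $L+1$ edges, each of cost $2\delta|F|$. Make each of its vertices a source, with its predecessor as the sink. Fix an edge $f$ of the cycle.

For each $e\in F$, add an edge $(s_e,r_e)$ of cost $\delta$ on two new vertices. Add two *connectors* of cost $2\delta$, from $r_e$ to the tails of $e$ and $f$. Pair the source $s_e$ with the head of $e$ and also with the head of $f$.

Extend $x^*$ by length $1/L$ on the cycle, $1-1/L$ on each $(s_e,r_e)$, and $0$ on the connectors. This is feasible, and statements 2 and 3 hold.

Let $x$ be any feasible solution, and write the length of the cycle as $1+1/L+D$. The cycle pairs force each cycle edge to have length at most $1/L+D$. Summing over the cycle gives $D\ge0$. Put $\xi_e=\max(0,1/L-x_e)$. The two pairs with source $s_e$ force the three edges added for $e$ to have total length at least $1-1/L+\xi_e-D$. Hence the value of $x$ exceeds that of $x^*$ by at least

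$$\Big[\sum_{e\text{ old}}w_e(x_e-x_e^*)+\delta\sum_{e\in F}\xi_e\Big]+\delta|F|D+\delta\sum_{c\text{ connector}}x_c .$$

If $\delta$ exceeds all old costs, the bracket is nonnegative edge by edge, and it vanishes only if $x=x^*$ on the old edges. If $x^*$ was optimal, the same conclusion holds for every $\delta>0$: both sums in the bracket are nonnegative, and the second vanishes only if $x\ge x^*$ on the old edges.

So an optimal $x$ agrees with $x^*$ on the old edges, has $D=0$, and vanishes on the connectors. This determines $x$. □

## 3. THE ALGORITHM AND THE LOWER BOUNDS

We write the algorithm of [1] with a length threshold $\tau$ and a min-cut threshold $\theta$.

**Algorithm** *Multi-Cut*$(\tau,\theta)$

1. Solve the LP and delete all edges of length at least $\tau$.
2. Process the pairs in uniformly random order, skipping those already separated. For pair $i$, let $M_i$ be a min-cut in $\langle1/3,2/3\rangle_i$.
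   - *Cheap round.* If $M_i$ costs at most $\theta\cdot\mathrm{vol}(H_i)$, delete $M_i$.
   - *Full round.* Otherwise, delete a min-cut in $\langle4/9,5/9\rangle_i$ and random level cuts in $\langle1/3,4/9\rangle_i$ and $\langle5/9,2/3\rangle_i$.
3. Return the deleted edges. If they are too costly, return the output of Gupta's algorithm instead.

In [1], $\tau=n^{-1/2+\epsilon}$, $\theta=n^{-2\epsilon}$ and $\epsilon=1/46$. The test in step 3 will not matter. All we need about Gupta's algorithm is that it deletes every edge of length at least $n^{-1/2}$.

Let $p^i_e$ be the probability that $e$ belongs to the random level cut in $\langle5/9,2/3\rangle_i$. We set $p_e^i=0$ in a cheap round, which can only lower the count below. For a path $p$ in $H_i$ and a subgraph $H$, put

$$[p,H]_i=\sum_{e=(u,v)\in p:\ v\in V(H)}p^i_e .$$

Let $S_l(H)$ be the number of pairs $i$ for which some $s_i$-$t_i$ path $p$ in $H_i$ has $[p,H]_i\ge l$. If $H$ has $N$ vertices, put

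$$W=\frac{N}{l\,n^{1/2-\epsilon}} .$$

In this notation, Lemma 5.9 of [1] states that $E[S_l(H)]=O(W^2\log n/l)$, and Conjecture 1 states that $E[S_l(H)]=O(W\log n/l)$. There $H$ is a path in a family called the *cover*, which we recall in Section 5.5.

**THEOREM 3.1 (Main).** *Fix $0<\epsilon<1/6$ and $\eta>0$, and let $n$ be large. Suppose that $0<l\le1/2$ and the integer $N$ satisfy*

$$n^\eta\le W\le l\,n^{1/2-\epsilon}\qquad\text{and}\qquad W^3\le l\,n^{1/2+\epsilon}.$$

*Then there is an $n$-vertex instance with a unique LP optimum, containing a directed path $H$ on $N$ vertices, on which Multi-Cut$(n^{-1/2+\epsilon},n^{-2\epsilon})$ has*

$$E[S_l(H)]\ge W^{2-\eta}/l .$$

*If also $n^{1/2-\epsilon}\le N\le n^{1/2+2\epsilon}$, then in every run the cover can be chosen to contain $H$.*

For the values $\epsilon=1/46$ and $l=n^{-4\epsilon}/(36\log^3n)$ of [1], and small $\eta$, all the hypotheses hold whenever $n^{11/23}\le N\le n^{12/23}$. The conjecture therefore fails by a polynomial factor.

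**THEOREM 3.2.** *For every $\eta>0$ and all large $n$, there is an $n$-vertex instance with a unique LP optimum and $OPT\le(1+o(1))OPT_{LP}$ that has the following property. For all $0<\tau\le1/2$ and $\theta\ge0$, Multi-Cut$(\tau,\theta)$ returns a multicut of cost at least $n^{2/5-\eta}\,OPT$ with probability $1-\exp(-n^{\Omega(1)})$. The same holds for any order of the pairs fixed in advance.*

The instance does not depend on the thresholds. So it does not help to take the best of polynomially many runs with different thresholds.

## 4. LINES THAT SURVIVE RANDOM CUTS

### 4.1 Key Ideas

Consider a layered graph with $K$ columns in which $K$ lines pass through each point. Cut every line at a random column. If the lines were single paths, each would be destroyed many times over by the cuts of the others.

We therefore replace each point by a cloud of parallel cells, of which each line uses a subset. A cut then removes only that subset. The difficulty is that, to keep the graph small, about $K/d$ lines must share each stretch of $d$ columns. If a path could change cells freely along a shared stretch, a cut for one line would have to remove the cells of them all.

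The point is that the $K/d$ lines on a stretch place only $O(1)$ cuts in it, in expectation. We give each cell one coordinate per scale $d$, and allow that coordinate to change only every $d$ columns. At each scale a line has few cuts to avoid, so a small alphabet suffices.

### 4.2 Structural Definitions

Fix an integer $h\ge3$. Let $q$ be a large power of two, and put

$$B=q^h,\qquad K=B^h .$$

Implied constants may depend on $h$.

Identify the digits $d\in\{0,\dots,B-1\}$ with the polynomials of degree less than $h$ over $\mathbb F_q$. Let $Q_d\subseteq\Omega=\mathbb F_q^2$ be the graph of the polynomial $d$. Each $Q_d$ has $q$ points, two distinct sets $Q_d$ share fewer than $h$ points, and every point lies in $B/q$ of them.

A *direction* is an integer $a\in[0,K)$. Its base-$B$ digits are $a_1,\dots,a_h$, most significant first. Its *prefixes* are $a^{(r)}=\lfloor a/B^{h-r}\rfloor$. Put $Z_a=Q_{a_1}\times\dots\times Q_{a_h}$, so that $|Z_a|=B$.

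The *columns* are $0,\dots,K-1$. For $1\le j<K$, *boundary* $j$ lies between columns $j-1$ and $j$. Its *rank* $r(j)\in\{1,\dots,h\}$ is the largest $r$ with $B^{r-1}\mid j$. The boundaries of rank at least $i$ divide the columns into *$i$-blocks* of $B^{i-1}$ columns each. Fewer than $B^{h-r+1}$ boundaries have rank $r$, so

$$\sum_jB^{r(j)}<hBK. \tag{1}$$

**DEFINITION 4.1.** *Let $\Gamma$ be a finite abelian group and $\mu\ge1$ an integer. Let a* gain *$g_r(b)\in\Gamma$ be given for each $1\le r\le h$ and $0\le b<B^r$. The* core *is the following graph.*

- *A* site *is a pair $(j,y)$, with $j$ a column and $y\in\Gamma$. It holds $B^2$* cells *$(j,y,z)$, one for each $z\in\Omega^h$. A cell is a strand of $\mu$ edges from its* entry *to its* exit.
- *Let boundary $j$ have rank $r$, and let $b<B^r$ have digits $b_1,\dots,b_r$. A* link *of* type *$b$ and length zero joins the exit of $(j-1,y,z)$ to the entry of $(j,y+g_r(b),z')$ whenever*
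$$z_i,z_i'\in Q_{b_i}\ \text{ for } i\le r,\qquad z_i=z'_i\ \text{ for } i>r .$$

The $B^2$ links of one type that leave one site form a *bundle*.

**DEFINITION 4.2.** *The* line *$(a,y)$ is the sequence of sites that starts at $(0,y)$ and gains $g_{r(j)}(a^{(r(j))})$ at each boundary $j$. Its* tube *consists of the cells with $z\in Z_a$ at these sites, together with the links of type $a^{(r(j))}$ between them. A* route *of the line is a path in its tube that traverses all $K$ columns.*

Exactly one line of each direction passes through each site.

**LEMMA 4.3.** *The routes of a line of direction $a$ correspond to the ways of choosing one value $z_i\in Q_{a_i}$ for every $i$ and every $i$-block. Every path that traverses all columns of the core and uses type $a^{(r(j))}$ at each boundary $j$ is a route.*

PROOF. Inside an $i$-block, the links preserve $z_i$. At a boundary of rank at least $i$, the links of the given type allow exactly the pairs $z_i,z_i'\in Q_{a_i}$. Every $i$-block is adjacent to such a boundary. □

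### 4.3 Survival Lemma

Suppose every line $\Lambda$ is assigned a random set $J(\Lambda)$ of columns. We say that $\Lambda$ *strikes* the cells of its tube in these columns.

**LEMMA 4.4 (Survival Lemma).** *Suppose that $\Pr[j\in J(\Lambda)]\le9/K$ for all $j$ and $\Lambda$, and that lines with pairwise distinct directions have mutually independent sets. Then, with probability at least $1-hK^2|\Gamma|e^{-q}$, every line has a route that avoids all cells struck by other lines.*

PROOF. Fix a line $\Lambda$ of direction $a$, an index $i$, and an $i$-block $I$. A *rival* is a line that shares a site with $\Lambda$ in $I$ and whose direction first differs from $a$ in digit $i$.

The boundaries inside $I$ have rank less than $i$. A rival therefore has the same gains as $\Lambda$ there, and shares all the sites of $\Lambda$ in $I$. Thus the rivals have distinct directions, and there are at most $B^{h-i+1}$ of them.

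Call a rival $\Lambda'$ *active* if $J(\Lambda')$ meets $I$. These events are independent, and their probabilities sum to at most
$$B^{h-i+1}\cdot 9B^{i-1}/K=9.$$
With $\rho=\lceil q/h\rceil$, the probability of $\rho$ or more active rivals is at most $9^\rho/\rho!$, which is below $e^{-q}$ for large $q$. There are at most $hK^2|\Gamma|$ triples $(\Lambda,i,I)$. So with the stated probability, every triple has fewer than $q/h$ active rivals.

Assume this holds. For an active rival of direction $a'$, the set $Q_{a'_i}$ contains fewer than $h$ of the $q$ points of $Q_{a_i}$. We can therefore choose, for the block $I$, a value $z_i\in Q_{a_i}$ outside all these sets. By Lemma 4.3, these choices define a route of $\Lambda$.

Suppose a cell $(j,y,z)$ of this route is struck by another line, of direction $a'$. The two lines share a site, so $a'\ne a$. Let $i$ be the first digit in which they differ. The other line is then an active rival for the $i$-block containing $j$. Hence $z_i\notin Q_{a'_i}$, contradicting $z\in Z_{a'}$. □

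## 5. PROOF OF THE MAIN THEOREM

### 5.1 Intuition

Take $g_r(b)=b$ and $|\Gamma|\approx K$. The core then has about $K^2$ lines and about $K$ cells per column, up to factors $B^{O(1)}$. A path between the end sites of a steepest line must stay in that line's tube. We would like to cut all the steepest lines, delete the links that only they need, and continue with the next direction. By the Survival Lemma, every line is still connected when its turn comes.

This needs a particular order, whereas the algorithm uses a random one. We impose the order through the test for a cheap round. Each task has many copies. A copy that arrives too early sees an edge of huge volume, so its round is cheap and removes only a private edge. The huge edge drops out of view exactly when the preceding tasks are finished.

### 5.2 The Instance

Put $\tau=n^{-1/2+\epsilon}$ and $\theta=n^{-2\epsilon}$. Let $L$ be the power of two with $1/\tau<L\le2/\tau$. Fix $h\ge\max(2/\epsilon,16/\eta)$, and let $q$ be the largest power of two with $B^4K\le W$. For large $n$,

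$$q=n^{\Omega(1)},\qquad K^2\ge5W^{2-\eta},\qquad 6B^3<1/\theta. \tag{2}$$

Use the core with

$$\Gamma=\mathbb Z_Y,\qquad Y=hBK,\qquad g_r(b)=b,\qquad \mu=\lceil lL/(9K)\rceil .$$

A route has length $\lambda=K\mu/L$. Since $K\le lL/B^4$, we have $l\le9\lambda\le9l/8$, and so $\lambda\le1/16$. Below, edges have length zero unless they belong to a strand or are given a length explicitly.

**The path $H$.** List the cells column by column. Join the exit of each cell to the entry of the next by a *thread* edge, unless a link already joins them. The list is a topological order, so a thread is the only path between its endpoints.

The core has $KYB^2(\mu+1)\le hB^3Kl/(2\tau)<N$ vertices. Prepend a path of new vertices, the last of which is $u^*$, to obtain a directed path $H$ on exactly $N$ vertices.

**Tasks.** There are $2K$ *stages*, each of which is a set of *tasks*.

- Stage 1 has one *cleaning task* for each thread.
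- For $a=K-1,\dots,0$, stage $2(K-a)$ has $P=\lceil1/l\rceil$ *probing tasks* for each line of direction $a$.
- For $a=K-1,\dots,1$, stage $2(K-a)+1$ has one cleaning task for each bundle of type $a^{(r)}$ at a boundary whose rank $r$ satisfies $(a-1)^{(r)}<a^{(r)}$.

The thread or bundle of a cleaning task is its *target*. By (1) there are at most $Y^2$ bundles, so there are $O(B^3K^2/l)$ tasks. We add a stage 0 with a single task, the *starter*.

**Locks.** Every task has its own *key*, an edge on two new vertices. For $1\le\sigma\le2K$, *lock* $\sigma$ has three new vertices $\alpha_\sigma,\beta_\sigma,\gamma_\sigma$. There are edges from $\alpha_\sigma$ to the tails of all keys of stage $\sigma-1$, and from the heads of those keys to $\beta_\sigma$. The edge $(\beta_\sigma,\gamma_\sigma)$ is the *bolt*, and has length $1/L$.

**Pairs.** Each task of a stage $\sigma\ge1$ is represented by $4Kq$ pairs, its *copies*. From the source of a copy runs a strand of length $3/8$, followed by an edge called the *gate*. Three *branches* lead from the head of the gate to the sink. Each consists of a strand, a shared piece and another strand, joined by edges of length zero. Everything except the shared pieces is private to the copy. The shared pieces are:

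1. lock $\sigma$, entered at $\alpha_\sigma$ at level $1/2$ and left at $\gamma_\sigma$;
2. the task's own key, entered at level $1/2$;
3. for a cleaning task, its target, entered at all its tails at level $1/2$ and left at all its heads; for a probing task, the core, entered at level $9/16$ at all entries of the line's first site and left at all exits of its last site.

In each branch, the second strand is chosen so that the shortest source-sink path through the branch has length 1.

The starter is a single pair $(s^*,t^*)$. Its paths begin with an edge $e^*$ of length $1/L$. They follow a strand to the starter's key at level $1/2$, and another strand to the first vertex of $H$ at level $9/16$. We join $u^*$ to the entries of all cells. We join the exits of all cells to a strand of length $7/16-\mu/L$ ending at $t^*$.

Finally, there are $\lceil n^{1/2-3\epsilon}\rceil$ *decoy* pairs with source $s^*$. The only path of a decoy consists of $e^*$ and a private strand of length $1-1/L$. Decoys delete only private edges, and are needed only in Section 5.5.

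**Costs.** Gates cost 1. Keys, threads and links cost 2. Bolts and $e^*$ cost $2L/\theta$. All other edges cost $3B^2$, which exceeds the total cost of any target.

A strand that leads into a shared piece can be reached only from the source of its own pair, with one exception: the starter's second strand can also be reached through lock 1. To remove the exception, we add no further edges but reverse the order of the starter's two pieces, as follows. The starter's paths run from $e^*$ along a strand to a private edge of cost 2 at level $1/2$, and from there along a strand to $H$ and on to $t^*$ as above. Its key lies on a *parallel* branch: a strand from the head of $e^*$ to the key at level $1/2$, and a strand of length $1/2$ from the key, joined to $t^*$. This parallel form is the starter used from now on.

With this form, a private strand leading into a shared piece is reachable only from its own source, and a private strand leaving a shared piece leads only to its own sink. The locks and the core are not joined to each other. So no pair has paths other than those through its branches. The lengths are thus feasible and $L$-uniform, where both branches of the starter join $t^*$ by edges of length zero.

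The copies use
$$O(qB^3K^3L/l)=O\big(W^3L/(lB^8)\big)=o(n)$$
vertices. The decoys use $O(n^{1-4\epsilon})$ vertices, and $N\le n^{1-2\epsilon}$.

Apply the Forcing Lemma and add isolated vertices to reach $n$. Step 1 of the algorithm deletes no old edge, and the new pairs never do. We ignore the new pairs from now on.

### 5.3 Scheduling Lemma

The starter is *done* once it has been processed. Any other task is done once one of its copies has had a full round.

**LEMMA 5.1 (Scheduling Lemma).** *The starter has a cheap round, and its key is the only shared edge that it deletes. When a copy of a task of stage $\sigma\ge1$ is processed, the following hold.*

1. *If some task of stage $\sigma-1$ is not done, the round is cheap and deletes only the copy's gate.*
2. *Otherwise the round is full, or else the task is already done and the pair is skipped. Afterwards the task's key is gone, and so is its target if it has one.*

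*No other shared edges are deleted, except by the cut in $\langle5/9,2/3\rangle_i$ in a full round of a probing task. In such a round, the part of $H_i$ in the core is the union of the intact routes of the probed line.*

PROOF. We use induction on the rounds. By the induction hypothesis, a key is present exactly when its task is not done, and all other edges of the locks are present. Also, if a task is done then so are all tasks of earlier stages.

*The starter.* When it is processed, no shared edge has been deleted. Each of its two branches has an edge of cost 2 at level $1/2$ that lies on all its paths. Each branch also has a path whose other edges all cost at least $3B^2$. So $M_i$ consists of these two edges and costs 4. The edge $e^*$ must therefore have volume at least $4/\theta$, and we take its cost to be $4L/\theta$ in place of $2L/\theta$. The round is then cheap.

*Case 1.* A key of stage $\sigma-1$ is present, so $H_i$ contains the bolt of lock $\sigma$ and has volume at least $2/\theta$. The gate lies at level $3/8$ on every source-sink path, and it is the only edge of $H_i$ of cost less than 2. Hence $M_i$ is the gate, and the round is cheap.

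*Case 2.* The lock branch is disconnected. If $H_i$ is empty, then the key is gone and the task is already done. Assume that $H_i$ is not empty.

For a cleaning task, the part of $H_i$ in the core is its target, if that is still present. For a thread this was noted above. For a bundle it holds because the threads are gone and distinct types have distinct gains.

Consider a probing task for a line of direction $a$. All threads are gone, and so are all links of type greater than $a^{(r(j))}$ at each boundary $j$. Along any path between the end sites of the line, the sum of the types is congruent to $\sum_ja^{(r(j))}$ modulo $Y$. By (1) both sums lie in $[0,Y)$, so they are equal. Every type therefore equals $a^{(r(j))}$, and the path is a route by Lemma 4.3.

For either kind of task, $\mathrm{vol}(H_i)\le3B^2(3+B)\le6B^3<1/\theta$. Since $M_i$ costs at least 1, the round is full.

The branches are disjoint between levels $4/9$ and $5/9$, so the min-cut in that range treats them separately. It takes the key and the target, if present. On a probing branch it takes a private edge. The only shared edges of positive length in $H_i$ lie in cells, at levels in $[9/16,5/8]\subset(5/9,2/3)$. Thus the level cuts behave as stated. □

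### 5.4 Bounding $S_l(H)$

Generate the random order by giving the pairs independent uniform times in $[0,1]$. Divide $[1/2,1]$ into $2K$ equal intervals. Let $\mathcal A$ be the event that the starter has time below $1/2$ and that every task of each stage $\sigma\ge1$ has a copy in the $\sigma$th interval.

A task misses its interval with probability $(1-1/(4K))^{4Kq}\le e^{-q}$. Hence $\Pr[\mathcal A]=1/2-o(1)$. On $\mathcal A$, the Scheduling Lemma shows that every task gets done.

For each line $\Lambda$, draw in advance an infinite sequence of independent uniform radii in $(5/9,2/3)$. Let the successive full rounds that probe $\Lambda$ use these radii. This does not change the distribution of the run. Let $T(\Lambda)$ be the index of the first radius in $(9/16,9/16+\lambda]$, and let $J(\Lambda)$ consist of the column in which that radius falls. Then $T(\Lambda)$ is geometric with parameter $9\lambda$. The columns $J(\Lambda)$ are uniform and independent.

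The first $T(\Lambda)-1$ rounds probing $\Lambda$ delete nothing from the core. The next one deletes core edges only in cells struck by $\Lambda$, and leaves $\Lambda$ with no intact route. Later rounds probing $\Lambda$ therefore see no part of the core. So all damage to cells is confined to struck cells. Let $\mathcal B$ be the event of the Survival Lemma, which has probability $1-o(1)$.

Assume $\mathcal A$ and $\mathcal B$. Each line $\Lambda$ is probed in at least $P$ full rounds before any link of its tube is deleted. In each of the first $\min(T(\Lambda),P)$ of them, $\Lambda$ has an intact route. The source-sink path $p$ through that route has $K\mu$ edges of length $1/L$ in $H$, so

$$[p,H]_i=K\mu\cdot9/L=9\lambda\ge l .$$

Levels never decrease along $p$, so this is also the actual probability that the cut meets $p$ inside $H$.

Since $9\lambda P\ge1$,

$$E[\min(T(\Lambda),P)]=\frac{1-(1-9\lambda)^P}{9\lambda}\ge\frac{1-1/e}{9l/8}\ge\frac1{2l}.$$

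There are $KY$ lines, and the radii are independent of $\mathcal A$. By (2),

$$E[S_l(H)]\ \ge\ \Pr[\mathcal A]\,\frac{KY}{2l}-\Pr[\overline{\mathcal B}]\,KYP\ \ge\ \frac{KY}{5l}\ \ge\ \frac{W^{2-\eta}}{l}.$$

### 5.5 Placing $H$ in the Cover

In [1], the *charging set* of an edge $e$ has a member for each pair $i$ in which $e$ lies on the source side of the min-cut. The member is the part of $\langle5/9,2/3\rangle_i$ reachable from $e$, provided it has at most $n^{1/2+3\epsilon}$ vertices.

The cover is built greedily [1, Lemma 4.3]. The construction may start with any charging set in which more than $n^{1/2-3\epsilon}$ members contain a path on more than $n^{1/2-\epsilon}/36$ vertices. It puts an arbitrary such path from each of these members into the cover.

The edge $e^*$ lies on the source side for the starter and for all decoys. Each decoy contributes a path on $L/9\pm1$ vertices. When the starter is processed, $H$ is intact and lies in $H_i$ at levels between $9/16$ and $9/16+\mu/L$. So the starter contributes a member that contains $H$ and has at most $N+L$ vertices.

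If $n^{1/2-\epsilon}\le N\le n^{1/2+2\epsilon}$, the construction may therefore start with $e^*$ and select $H$. This completes the proof of Theorem 3.1. □

## 6. APPLICATION TO THE APPROXIMATION RATIO

### 6.1 Intuition

A small $\tau$ deletes too much in step 1. A large $\theta$ makes the algorithm buy many private edges where a few shared ones would do. For small $\theta$, we attach expensive edges to many pairs, so that some random level cut eventually removes them. This requires full rounds, and hence a large min-cut for every pair. The core supplies these min-cuts at low LP cost, because its lines share cells and survive each other's cuts.

### 6.2 The Instance

Let $L=K^2$, $\mu=K$ and $\Gamma=\mathbb Z_{4hBK}\times\mathbb Z_{4hBK^2}$. Put $m=|\Gamma|=16h^2B^2K^3$. The gains are the images in $\Gamma$ of the integer vectors

$$g_r(b)=\big(b,\ B^{h-r}\,b(b+1)/2\big).$$

Every route has length 1.

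For a direction $a$, put $\kappa_a=(2,2a+1)$. Its order in $\Gamma$ is a multiple of $2hBK$. So $\Gamma$ splits into progressions $\{y+t\kappa_a:0\le t<K\}$. For each direction and each of its progressions, create a *main pair* that owns the corresponding $K$ lines. Join its source to all entries of their first sites, and join all exits of their last sites to its sink. There are $m$ main pairs.

**LEMMA 6.1.** *Every path through the core from the source of a main pair to its sink follows a route of one of the pair's lines.*

PROOF. Let $G\in\mathbb Z^2$ be the total gain of the path, and $G_a$ that of a line of the pair's direction $a$. In $\Gamma$ we have $G=G_a+t\kappa_a$ for some $|t|<K$. By (1), both $G$ and $G_a$ lie in $[0,hBK)\times[0,hBK^2/2)$. The two sides thus differ by less than the modulus in each coordinate, and the equation holds in $\mathbb Z^2$.

Let $\phi(u,v)=(2a+1)u-2v$. Since $\phi(\kappa_a)=0$, we get $\phi(G)=\phi(G_a)$. Now

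$$\phi(g_r(b))-\phi(g_r(b-1))=2a+1-2B^{h-r}b$$

is positive for $b\le a^{(r)}$ and negative for $b>a^{(r)}$. So $a^{(r)}$ is the unique maximizer of $\phi(g_r(b))$. The path must use this type at every boundary, and Lemma 4.3 applies. □

We add two more parts.

**Heavy edges.** Divide the main pairs into $m/L$ groups of size $L$. Each group gets an in-hub, an out-hub, and $L$ disjoint *heavy edges* of length $1/L$. The in-hub is joined to all their tails, and all their heads are joined to the out-hub.

Each pair of the group gets two private *side strands*. One has length $3/8$ and leads from its source to the in-hub. The other has length $5/8-1/L$ and leads from the out-hub to its sink. They are attached by edges of length zero.

We also join the heavy edges of the group into a path by edges of length zero. The ends of this path form a *chain pair*.

**Cross edges.** Take $m$ left strands and $m$ right strands, each of length $1/2$. Join the end of every left strand to the start of every right strand by a *cross edge* of length zero. Pair the start of every left strand with the end of every right strand.

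**Costs.** Heavy edges cost $L$, and all other edges of positive length cost 1. Cross edges cost $\beta=1/(4B^2K)$. The links at boundary $K/2$ are called *central* and cost $1/(2B^2)$. All remaining edges cost $(B^2+3)m$.

Boundary $K/2$ has rank $h$. So each central bundle belongs to a single line, and its total cost is $1/2$.

**LEMMA 6.2.** *The given lengths form an optimal $L$-uniform solution, of value $(B^2+3)m-m/L$. Moreover, $OPT\le(B^2+3)m$.*

PROOF. Every source-sink path has length at least 1. The cells have volume $B^2m$ and the side strands have volume $m-m/L$. The heavy edges have volume $m$, as do the left and right strands together. We exhibit a flow of the same total value.

Send $B^2/K$ units along each line, divided equally among its routes. By Lemma 4.3, the line puts $B/K$ units on each cell of its tube and $1/K\le1/(2B^2)$ units on each of its central links. Every cell lies in $(B/q)^h=K/B$ tubes, so it carries one unit. This flow has value $B^2m$.

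Send one more unit for each main pair along its side strands, using distinct heavy edges within each group. Send $L-1$ units for each chain pair. Send $1/m\le\beta$ units through each cross edge. All capacities are respected, and the total value is as claimed.

For a multicut, take one edge from each cell of column 0, from one side strand of each main pair, and from each left strand. Add one heavy edge from each group. The total cost is $(B^2+3)m$. □

Apply the Forcing Lemma with new edges of total cost at most 1. The resulting instance has a unique LP optimum and $\Theta(B^4K^5)$ vertices. It satisfies
$$OPT\le(B^2+3)m+1\le(1+o(1))OPT_{LP}.$$
Given $n$, choose the largest $q$ for which the instance has at most $n$ vertices, and add isolated vertices. Then $n=\Theta(B^4K^5)$.

### 6.3 Cost Analysis

PROOF OF THEOREM 3.2. Fix the order of the pairs. We show that the algorithm pays at least $Lm/2$. Since $\tau\le1/2$, the pairs added by the Forcing Lemma delete no old edges.

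**Case 1: $\tau\le1/L$.** Step 1 deletes every edge of positive length, at cost at least $Lm$. Gupta's algorithm does the same, because $n\ge L^2$. So the fallback in step 3 never helps, in any of the cases.

**Case 2: $\tau>1/L$ and $\theta\ge\beta$.** A pair formed from a left and a right strand has a single path, of volume 1. Its unique min-cut is its cross edge. By induction, all these rounds are cheap and leave the strands intact. Their total cost is $\beta m^2=4h^2Lm$.

**Case 3: $\tau>1/L$ and $\theta<\beta$.** Draw the two radii of every main pair in advance. For a line $\Lambda$, let $J(\Lambda)$ consist of the two columns containing the radii of its owner. Lines with distinct directions have distinct owners, so the Survival Lemma applies. Assume that its conclusion holds.

We claim that every main pair has a full round, and that this round deletes only:

- central links of the pair's own lines;
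- edges in cells struck by those lines;
- edges of the pair's side strands;
- heavy edges.

Suppose this holds for all main pairs before pair $i$. A chain pair deletes only edges of its own path. So each of the $K$ lines of pair $i$ has an intact route. These routes are disjoint, and each of their edges costs at least $1/(2B^2)$. Hence $M_i$ costs at least $K/(2B^2)$. By Lemma 6.1,

$$\theta\cdot\mathrm{vol}(H_i)\le\theta\,(KB+1+L)<2\beta K^2=K/(2B^2).$$

The round is therefore full.

Between levels $4/9$ and $5/9$, the graph $H_i$ consists of parts of $K$ disjoint tubes and at most one side strand. In each tube the central links form a cut of cost at most $1/2$, and every other edge costs at least 1. So the min-cut uses only central links and at most one edge of the side strand. The random level cuts delete only edges of the last three kinds. This proves the claim.

Call a group *hit* if one of its pairs has its first radius in $(3/8,3/8+1/L]$. When that pair is processed, its side strands and all edges at the hubs that lead to or from heavy edges are intact. Every remaining heavy edge of the group then lies in $H_i$, running from level $3/8$ to level $3/8+1/L$, and is deleted. So a group that is hit contributes $L^2$ to the cost.

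The groups are hit independently, each with probability $1-(1-9/L)^L\ge1-e^{-9}$. By the Chernoff bound, at least half of them are hit, except with probability $e^{-\Omega(m/L)}$. The cost is then at least $Lm/2$. The total failure probability is $\exp(-n^{\Omega(1)})$.

In all three cases the ratio to $OPT$ is at least

$$\frac{Lm/2}{(B^2+3)m+1}\ \ge\ \frac{K^2}{3B^2}\ =\ \Omega\big(n^{(2h-2)/(5h+4)}\big).$$

For $h$ large enough, this exceeds $n^{2/5-\eta}$. □
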